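# Approximation thresholds for the Quadratic Set Covering problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Escoffier and Hammer gave a randomized $O(\log^2 n)$-approximation for Convex Quadratic Set Covering with $n$ elements and nonnegative weights. We obtain the deterministic ratios $(\ln n-\ln\ln n+O(1))^2$ and, for sets of size at most $k$, $H_k^2+H_k+\pi^2/6$, where $H_k$ is the $k$-th harmonic number. We also treat instances which become convex when their linear weights are multiplied by a fixed $\sigma\ge1$. Unless $P=NP$, the best ratio is $(1+o(1))\sigma\ln^2 n$ in terms of $n$, $(1+o(1))\sigma\ln^2k$ in terms of $k$, and exactly $1+\sigma$ for $k=1$. When each element lies in at most $f$ sets, we achieve the ratio $f+\sigma f(f-1)$, which is NP-hard to improve by any constant under the Unique Games Conjecture. Finally, the version with unit linear weights and 0-1 quadratic weights is NP-hard to approximate within $n^{1-\varepsilon}$.

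## 1 Introduction

An instance of Set Covering consists of a ground set $\mathcal C$ of $n$ elements and of subsets $S_1,\dots,S_m$ of $\mathcal C$. One looks for a cheapest subfamily whose union is $\mathcal C$. In Quadratic Set Covering, pairs of chosen sets are also charged, so that a cover with indicator vector $s$ costs $\sum_i w_is_i+\sum_{i<j}w_{ij}s_is_j$. Such charges model overlaps between patterns in Logical Analysis of Data, or interference between access points of a wireless network (see [10]).

The approximability of this problem was first studied by Escoffier and Hammer [10]. They ruled out even exponential ratios in general. For a convex objective, they obtained a randomized $O(\log^2n)$-approximation, and an $f^2$-approximation when each element lies in at most $f$ sets. Their report ends with two questions:

- Does the convex case have a constant ratio when the sets have size at most a constant $k$?
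- Where, between $\log^2n$ and $n$, is the right ratio when $w_i=1$ and $w_{ij}\in\{0,1\}$?

The closest later work known to us is that of Chen, Harris and Srinivasan [5]. Their rounding of covering programs loses a factor $\ln k+O(\ln\ln k)$ and has a negative correlation property. It is stated for linear objectives, but it suggests a randomized ratio $(\ln k+O(\ln\ln k))^2$ in the convex case, and we regard this as the bound to beat. Set Covering has also been studied with symmetric norms [6] and, online, with general convex costs [15]. For $k=1$ and sums of squared loads, the ratio 2 is known to be attainable [18] and optimal [20].

We sharpen the convex bounds, answer both questions, and determine the cost of a lack of convexity. Section 2 gives the definitions. An instance is called $\sigma$-convex if multiplying its linear weights by $\sigma\ge1$ makes it convex. Every instance is $\sigma$-convex for some $\sigma$.

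In section 3, we give deterministic algorithms for $\sigma$-convex instances, with ratios
$$\sigma\,(\ln n-\ln\ln n+O(1))^2\qquad\text{and}\qquad H_k+\sigma\,(H_k^2+\pi^2/6).$$
For $\sigma=1$, the first is the square of Slavík's bound [23] for unweighted linear Set Covering, and the second is $(\ln k+O(1))^2$. Both leading terms are optimal for every $\sigma$, unless $P=NP$. We also show that a constant hardness gap $\rho$ for Set Covering with sets of size at most $k$ yields hardness $\rho+\sigma\rho^2-\varepsilon$, where [10] had $\rho^2$. For $k=1$, this gives the exact threshold $1+\sigma$.

Section 4 deals with bounded frequency. Making the instance convex and applying [10] gives the ratio $\sigma f^2$. We obtain $f+\sigma f(f-1)$, and prove it optimal under the Unique Games Conjecture. We also give a bound that uses $k$ and $f$ together.

Section 5 proves hardness $n^{1-\varepsilon}$ for the 0-1 version and lists what remains open.

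## 2 Preliminaries

### 2.1 Polynomial approximation and Set Covering

A problem is *approximable within $\rho$* if a deterministic polynomial time algorithm always returns a solution of value at most $\rho\cdot opt$. We write $H_k=\sum_{j\le k}1/j$ and $H_k^{(2)}=\sum_{j\le k}1/j^2<\pi^2/6$.

**Definition 1** *Unweighted Set Covering has gap $\rho$ on a class of instances if a polynomial time algorithm maps each Sat formula to an instance of the class and an integer $1\le t\le m$, so that $opt\le t$ if the formula is satisfiable, and $opt\ge\rho t$ otherwise.*

Weighted Set Covering with sets of size at most $k$ is approximable within $H_k$ [7]. We will use the following negative results.

- For any $\varepsilon>0$, unweighted Set Covering is not approximable within $(1-\varepsilon)\ln n$, unless $P=NP$ (Dinur and Steurer [9], after Feige [11]).
- There is a constant $c$ such that, for all large $k$, Set Covering with sets of size at most $k$ has gap $\ln k-c\ln\ln k$ (Trevisan [24]).
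- A Label Cover instance is a biregular bipartite graph $(U,V,E)$ with a map $\pi_{uv}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. For any $\delta>0$, Sat reduces to Label Cover with constant alphabets, so that all edges can be satisfied if the formula is satisfiable, and at most a fraction $\delta$ otherwise [1, 21].
- Assume the Unique Games Conjecture, and fix $f\ge2$ and $\delta>0$. Bansal and Khot [2] proved that it is NP-hard to distinguish the following cases for an $f$-uniform hypergraph $(V,E)$:
  - (yes) $V$ has a partition $X,V_1,\dots,V_f$ with $|X|\le\delta|V|$, such that each $X\cup V_j$ is a vertex cover;
  - (no) every vertex cover has size at least $(1-\delta)|V|$.

A proof of the Unique Games Conjecture has recently been announced [19]. We keep it as an explicit hypothesis in the one statement that needs it, proposition 11.

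### 2.2 Quadratic Set Covering

As in [10], the weights satisfy $w_i>0$ and $w_{ij}\ge0$; they are rational. For $x\in\mathbb R^m$, put
$$L(x)=\sum_iw_ix_i,\qquad Q(x)=\sum_{i<j}w_{ij}x_ix_j,\qquad P_\sigma(x)=Q(x)+\sigma\sum_iw_ix_i^2 .$$
The value of $s\in\{0,1\}^m$ is $val(s)=L(s)+Q(s)$. We identify a subfamily with its indicator vector, and $s^*$ denotes an optimal cover. A *fractional cover* is a vector $x\ge0$ with $\sum_{i:\,c\in S_i}x_i\ge1$ for all $c\in\mathcal C$.

**Definition 2** *Let $\sigma\ge1$ be rational. An instance is $\sigma$-convex if the form $P_\sigma$ is positive semi-definite.*

The convex case of [10] is $\sigma=1$. In general, consider the symmetric matrix with zero diagonal and off-diagonal entries $w_{ij}/(2\sqrt{w_iw_j})$. The condition says that its least eigenvalue is at least $-\sigma$. Shifting the diagonal to gain convexity goes back to Hammer and Rubin [13]. Our algorithms receive $\sigma$ with the input, and they remain polynomial when $\sigma$, $k$ and $f$ are not constant.

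Two of our reductions use the following *group weights*. The sets are partitioned into groups and all $w_i$ equal 1. We put $w_{ij}=2\sigma$ inside a group, and $w_{ij}=0$ otherwise. Then $P_\sigma(x)=\sigma\sum_g(\sum_{i\in g}x_i)^2$, so the instance is $\sigma$-convex. A solution with $n_g$ sets in group $g$ has value $\sum_g\psi(n_g)$, where
$$\psi(y)=y+\sigma y(y-1).$$
The function $\psi$ is convex, and increasing on $[1,\infty)$.

## 3 Approximation in the general and bounded size cases

### 3.1 Lower bounds

**Proposition 3** *Let $\varepsilon>0$, and let $\sigma=\sigma(n)\ge1$ be computable in time polynomial in $n$. Unless $P=NP$, $\sigma$-convex Quadratic Set Covering is not approximable within $(1-\varepsilon)\sigma\ln^2n$.*

Suppose that it is, with $\varepsilon<1$, and put $\rho=(1-\varepsilon/3)\ln n$. For large $n$, the ratio is at most $\psi(\rho)$.

Take an unweighted Set Covering instance. For each $t=1,\dots,m$, form $t$ groups, each containing one copy of every set, and run the algorithm with group weights. When $t$ is the size of a minimum cover, we can choose one set per group, so $opt\le t$. If the algorithm returns $\lambda t$ sets, then $\lambda\ge1$, and their value is at least $t\psi(\lambda)$ by Jensen's inequality. Hence $\lambda\le\rho$. The smallest cover found is thus a $\rho$-approximation for Set Covering, and $P=NP$ by [9]. ∎

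Taking $\sigma$ exponential gives back the exponential inapproximability of [10]. For sets of bounded size, we can gain a further term $\sigma\rho$ over $\psi(\rho)$ by placing a second hard problem in the objective function. The quadratic form used below comes from Feige's partition systems [11], which also underlie the factor 2 of [20].

**Proposition 4** *Fix $k\ge1$, $\rho\ge1$, $\sigma\ge1$ and $\varepsilon>0$. Suppose that Set Covering with sets of size at most $k$ has gap $\rho$. Then $\sigma$-convex Quadratic Set Covering with sets of size at most $k$ is not approximable within $\rho+\sigma\rho^2-\varepsilon$, unless $P=NP$.*

From one formula, build both a Set Covering instance with its integer $t$, and a Label Cover instance with soundness $\delta<1/16$. Replace the first by $|U|$ disjoint copies and the second by $t$ disjoint copies. Both gaps are preserved, and we may now assume $t=|U|$. Let $d$ and $h$ be the degrees in $U$ and $V$, so that $dt=|E|=h|V|$.

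The new instance has the same elements. It has a copy $(i,u,\ell)$ of $S_i$ for each $u\in U$ and $\ell\in\Sigma$. For a vector $y$ indexed by these triples, an edge $uv$ and a label $r\in\Sigma'$, put
$$z_{uvr}=\sum_i\ \sum_{\ell:\,\pi_{uv}(\ell)=r}y_{iu\ell},\qquad Z_{vr}=\sum_{u}z_{uvr},\qquad Z_v=\sum_rZ_{vr},$$
where sums on $u$ run over the neighbors of $v$. Summing over ordered pairs $r\ne r'$, define
$$
\begin{aligned}
G(y)&=\frac1d\sum_v\Big[\sum_{u,r}z_{uvr}^2+\frac1h\sum_{r\ne r'}Z_{vr}Z_{vr'}\Big]\\
&=\frac1d\sum_v\Big[\frac{Z_v^2}h+\sum_r\Big(\sum_uz_{uvr}^2-\frac{Z_{vr}^2}h\Big)\Big].
\end{aligned}\tag{1}
$$
By the first expression, $G$ has nonnegative coefficients and each $y_{iu\ell}^2$ has coefficient 1. By the second and the Cauchy–Schwarz inequality, $G$ is positive semi-definite. We take all linear weights equal to 1, and $Q(y)=\sigma\,(G(y)-\sum y_{iu\ell}^2)$. Then $P_\sigma=\sigma G$, so the instance is $\sigma$-convex.

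Suppose that the formula is satisfiable. List a cover as $(S_{i(u)})_{u\in U}$, with repetitions if needed. Choose the triples $(i(u),u,\ell(u))$, where the labels $\ell(u)$ come from a labeling that satisfies all edges. For each $v$, only one $Z_{vr}$ is nonzero, and $\sum_{u,r}z_{uvr}^2=h$. Hence $G=t$ and $Q=0$, and this cover has value $t$.

Suppose now that the formula is not satisfiable. Let $s$ be a cover with $\lambda t$ triples, so that $\lambda\ge\rho$. For $v\in V$, let $\gamma_v$ be the maximum, over $r$, of the fraction of neighbors $u$ with $z_{uvr}>0$. Let $\gamma$ be the average of the $\gamma_v$.

We first claim that $\gamma\le2\lambda\sqrt\delta$. Give each $v$ a label attaining $\gamma_v$. Give each $u$ the label of a uniformly random chosen triple containing $u$, or any label if there is none. At most a fraction $\sqrt\delta$ of the vertices of $U$ occur in more than $\lambda/\sqrt\delta$ chosen triples, and they meet at most a fraction $\sqrt\delta$ of the edges. So the expected fraction of satisfied edges is at least $(\gamma-\sqrt\delta)\sqrt\delta/\lambda$. It is also at most $\delta$. This gives $\gamma\le(1+\lambda)\sqrt\delta$, and the claim follows.

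By Cauchy–Schwarz, $Z_{vr}^2\le\gamma_vh\sum_uz_{uvr}^2$. As the $z_{uvr}$ are integers, we get
$$\sum_uz_{uvr}^2-Z_{vr}^2/h\ \ge\ (1-\gamma_v)Z_{vr}.$$
Put $\zeta_v=Z_v/h$; these numbers have average $\lambda$. By (1) and Jensen's inequality,
$$
\begin{aligned}
\frac{G(s)-\lambda t}{t}&\ge\frac1{|V|}\sum_v(\zeta_v^2-\gamma_v\zeta_v)
=\frac1{|V|}\sum_v\Big(\big(\zeta_v-\tfrac{\gamma_v}2\big)^2-\tfrac{\gamma_v^2}4\Big)\\
&\ge\big(\lambda-\tfrac\gamma2\big)^2-\tfrac\gamma4\ \ge\ \lambda^2-2\lambda\gamma\ \ge\ (1-4\sqrt\delta)\lambda^2 .
\end{aligned}
$$
Thus $val(s)\ge t\,(\rho+(1-4\sqrt\delta)\sigma\rho^2)$, and it suffices to take $\delta$ small. ∎

We apply this with the gap of [24], and also with $k=\rho=1$, for which the hypothesis holds trivially.

**Corollary 5** *Fix $\sigma\ge1$ and assume $P\ne NP$. For all large $k$, $\sigma$-convex Quadratic Set Covering with sets of size at most $k$ is not approximable within $\sigma(\ln k-c\ln\ln k)^2$, where $c$ is an absolute constant. For $k=1$, it is not approximable within $1+\sigma-\varepsilon$, for any $\varepsilon>0$.*

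### 3.2 Positive results

We start from the relaxation of [10], with its two terms weighted separately.

**Proposition 6** *Given a $\sigma$-convex instance and rationals $\alpha,\beta\ge0$, one can compute in polynomial time a fractional cover $x$ with $\beta L(x)+\alpha Q(x)\le(\beta+\sigma\alpha)\,opt$.*

Minimize $\beta L+\alpha P_\sigma$ over the fractional covers in $[0,1]^m$. This is a convex quadratic program, hence solvable exactly in polynomial time [17]. Its objective is at least $\beta L+\alpha Q$ everywhere. At $s^*$, it equals $(\beta+\sigma\alpha)L(s^*)+\alpha Q(s^*)\le(\beta+\sigma\alpha)\,opt$. ∎

We round $x$ by a greedy algorithm guided by a potential. The linear part of the potential is the harmonic estimate familiar from the probabilistic analyses of Set Covering by Young [25] and by Buchbinder, Naor and Schwartz [3]. The new ingredient is a term that controls every pair of sets, however they overlap.

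For an integer $N\ge1$, define $a$ and $b$ on the nonnegative integers by $a(0)=b(0)=0$ and
$$a(j)-a(j-1)=\frac1{\max(j,N)},\qquad b(j)-b(j-1)=\frac{2a(j)}j .$$
Extend them to $[0,\infty)$ by linear interpolation. The function $a$ is increasing and concave. Hence $a(j)/j$ is nonincreasing, and $b$ is increasing and concave too. We have $a(N)=1$ and $b(N)=2$, and $a(j)^2-a(j-1)^2=2a(j)/j-1/j^2$ for $j>N$. Therefore, for $j\ge N$,
$$a(j)=1+H_j-H_N,\qquad b(j)=a(j)^2+1+\sum_{N<l\le j}\frac1{l^2}\ \le\ a(j)^2+2.\tag{2}$$
For $N=1$, this reads $a(j)=H_j$ and $b(j)=H_j^2+H_j^{(2)}$. These are the first two moments of the maximum of $j$ independent exponential variables of mean 1. Informally, they estimate the time needed to cover $j$ elements when each $S_l$ is drawn at rate $x_l$.

We use the potential in two modes:

- *local mode*: $N=1$, and $T_i=S_i$ for all $i$;
- *global mode*: $1\le N\le n$, and $T_i=\mathcal C$ for all $i$.

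Fix a rational fractional cover $x$. For $p\in[0,1]^m$, put
$$u_i=\sum_{c\in T_i}\ \prod_{l:\,c\in S_l}(1-p_l),\qquad a_i=a(u_i),\qquad b_i=b(u_i).$$
When $p$ is integral, $u_i$ is the number of uncovered elements of $T_i$. Define
$$\varphi_i=p_i+x_ia_i,\qquad \varphi_{ij}=p_ip_j+p_ix_ja_j+p_jx_ia_i+x_ix_j\frac{b_i+b_j}2,$$
$$\Phi(p)=\sum_iw_i\varphi_i+\sum_{i<j}w_{ij}\varphi_{ij}.$$

**Proposition 7** *In either mode, given a rational $p\in[0,1]^m$, one can compute in polynomial time a vector $s\in\{0,1\}^m$ that leaves fewer than $N$ elements uncovered and satisfies $val(s)\le\Phi(p)$.*

We have $val\le\Phi$ at integral points, and $\Phi$ can be evaluated exactly in polynomial time. So it is enough to reach such an $s$ without increasing $\Phi$.

*First step: making $p$ integral.* We show that $\Phi$ is concave in each coordinate $p_l$. Each $u_i$ is affine and nonincreasing in $p_l$, so $a_i$ and $b_i$ are concave and nonincreasing in $p_l$. The only terms that need attention are the products $p_la_j$. Let $g$ be concave and nonincreasing on $[0,1]$, and let $\bar y=\mu y+(1-\mu)y'$ with $\mu,y,y'\in[0,1]$. Then
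$$\bar y\,g(\bar y)-\mu\,yg(y)-(1-\mu)\,y'g(y')\ \ge\ \mu(1-\mu)(y'-y)\big(g(y)-g(y')\big)\ \ge\ 0,$$
so $y\mapsto yg(y)$ is concave. We can therefore move each coordinate in turn to 0 or 1 without increasing $\Phi$.

*Second step: adding sets.* Let $p$ be integral, with at least $N$ uncovered elements. Let $I$ be the set of indices $l$ such that $S_l$ contains an uncovered element, and let $\chi$ be the indicator vector of $I$. In both modes, $i\in I$ implies $p_i=0$ and $u_i\ge N$. For a function $g$ of $p$, write
$$\mathcal Dg=\sum_{l\in I}x_l\,\big(g(p+e_l)-g(p)\big),$$
where $e_l$ is the $l$-th unit vector. We claim that $\mathcal D\Phi\le0$.

Adding $S_l$ decreases $u_i$ by the number $\delta_{il}$ of uncovered elements in $T_i\cap S_l$. All the sets containing an uncovered element have their index in $I$. Since $x$ is a fractional cover, it follows that $\sum_{l\in I}x_l\delta_{il}\ge u_i$. For $i\in I$, concavity gives
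$$a(u_i-\delta_{il})-a(u_i)\le-\frac{\delta_{il}}{u_i},\qquad b(u_i-\delta_{il})-b(u_i)\le-\frac{2a_i\delta_{il}}{u_i}.$$
For $i\notin I$, the quantities $a_i$ and $b_i$ cannot increase. Thus, for all $i$,
$$\mathcal Da_i\le-\chi_i,\qquad\mathcal Db_i\le-2\chi_ia_i .$$
Moreover, for $i\ne j$,
$$\mathcal Dp_i=\chi_ix_i,\qquad \mathcal D(p_ip_j)=\chi_ix_ip_j+\chi_jx_jp_i,\qquad \mathcal D(p_ia_j)\le\chi_ix_ia_j-\chi_jp_i .$$
The last inequality uses the fact that adding a set does not increase $a_j$. Adding up, we find $\mathcal D\varphi_i\le0$ and
$$\mathcal D\varphi_{ij}\le x_ix_j\,(\chi_ia_j+\chi_ja_i-\chi_ia_i-\chi_ja_j)=-x_ix_j(\chi_i-\chi_j)(a_i-a_j).$$
In global mode, $a_i=a_j$. In local mode, $\chi_i=0$ implies $a_i=0$. In both cases the right-hand side is at most 0, which proves the claim.

Since $\sum_{l\in I}x_l\ge1$, some $l\in I$ satisfies $\Phi(p+e_l)\le\Phi(p)$. We add this set and repeat. Each iteration covers a new element, so there are at most $n$ of them. ∎

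The local mode answers the first question of [10].

**Proposition 8** *With sets of size at most $k$, $\sigma$-convex Quadratic Set Covering is approximable within $H_k+\sigma\,(H_k^2+H_k^{(2)})$.*

Take $\beta=H_k$ and $\alpha=H_k^2+H_k^{(2)}$, and compute $x$ by proposition 6. In local mode $u_i\le k$, so $\Phi(0)\le\beta L(x)+\alpha Q(x)$. As $N=1$, proposition 7 returns a cover, and its value is at most $(\beta+\sigma\alpha)\,opt$. ∎

For $k=1$, the usual independent rounding meets the lower bound of corollary 5.

**Proposition 9** *With sets of size 1, $\sigma$-convex Quadratic Set Covering is approximable within $1+\sigma$.*

Compute $x$ with $\alpha=\beta=1$. Each element independently picks one of its sets, with probabilities proportional to the $x_i$. The set $S_i$ is picked with probability at most $x_i$, and two distinct sets $S_i,S_j$ are both picked with probability at most $x_ix_j$. The expected value is thus at most $L(x)+Q(x)\le(1+\sigma)\,opt$. Conditional expectations are computable exactly, so the choices can be fixed one at a time. ∎

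We now turn to arbitrary set systems. The idea is to stop the greedy algorithm early and to finish by dynamic programming, as Cygan, Kowalik and Wykurz [8] do for linear costs. The remaining problem is still quadratic, but we show that linearizing it only costs an additive $O(\log n)$ in the ratio.

**Proposition 10** *Let $n\ge2$ and $N=\lceil\log_2n\rceil$. Then $\sigma$-convex Quadratic Set Covering is approximable within*
$$\sigma\Big(\big(\ln(n/N)+3\big)^2+N\Big)=\sigma\,(\ln n-\ln\ln n+O(1))^2 .$$

Replacing each $w_i$ by $\sigma w_i$ makes the instance convex, and multiplies each value by a factor between 1 and $\sigma$. So we may assume $\sigma=1$. Write $P=P_1$, and let $P(\cdot,\cdot)$ be the associated symmetric bilinear form. It is positive semi-definite with nonnegative coefficients, and $P=val$ on $\{0,1\}^m$.

We use the global mode, with $\beta=a(n)$ and $\alpha=b(n)$. By (2), $1\le\beta\le1+\ln(n/N)$ and $\alpha\le\beta^2+2$. Here $\Phi(0)=\beta L(x)+\alpha Q(x)$. Propositions 6 and 7 therefore give a vector $s$ that leaves fewer than $N$ elements uncovered, with
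$$P(s)\le(\beta^2+\beta+2)\,opt\le(\beta+1)^2\,opt .$$

Give each $S_i$ the linear cost $\kappa_i=2P(s,e_i)+Nw_i>0$. Compute a cover $z$ of the remaining elements that minimizes $\kappa\cdot z$, by dynamic programming over their subsets. This takes polynomial time, since $2^N\le2n$. The cover $z$ is minimal, so it has at most $N$ sets, and Cauchy–Schwarz gives $P(z)\le N\,L(z)$.

We output the union of $s$ and $z$. Its value is at most
$$
\begin{aligned}
P(s+z)&\le P(s)+\kappa\cdot z\ \le\ P(s)+\kappa\cdot s^*\\
&=P(s)+2P(s,s^*)+N\,L(s^*)\\
&\le P(s)+2\sqrt{P(s)\,opt}+N\,opt\ \le\ \big((\beta+2)^2+N\big)\,opt .
\end{aligned}
$$
The stated ratio follows from $\beta\le1+\ln(n/N)$. ∎

## 4 Approximation in the bounded frequency case

In this section, each element lies in at most $f\ge2$ sets.

### 4.1 Lower bounds

For $\sigma=1$, the ratio $f^2$ of [10] is the square of the known threshold for hypergraph vertex cover (see [16] under the Unique Games Conjecture, and [14] for NP-hardness when $f\ge4$). For general $\sigma$, the threshold is $\psi(f)$.

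**Proposition 11** *Fix $f\ge2$, $\sigma\ge1$ and $\varepsilon>0$, and assume the Unique Games Conjecture. Then $\sigma$-convex Quadratic Set Covering with frequency at most $f$ is not approximable within $f+\sigma f(f-1)-\varepsilon$, unless $P=NP$.*

Take $f$ disjoint copies of a hypergraph $(V,E)$ given by [2], with $\delta\le1/2$. The elements are the hyperedges of these copies, and each vertex defines the set of hyperedges that contain it. Every element has frequency $f$. The $f$ copies of a vertex form a group, and we use group weights.

In the yes case, choose $X\cup V_j$ in the $j$-th copy. We take one set in the group of each vertex outside $X$, and $f$ sets in the other groups. Hence $opt\le(1+\delta\psi(f))\,|V|$.

In the no case, any cover takes on average at least $(1-\delta)f\ge1$ sets per group. By Jensen's inequality, $opt\ge\psi((1-\delta)f)\,|V|$. The quotient of the two bounds tends to $\psi(f)$ as $\delta\to0$. ∎

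### 4.2 Positive results

To reach this bound, we subtract a linear term from $P_\sigma$. Done on all coordinates, this would fail: small coordinates could contribute negatively and hide the cost of the large ones. We therefore use one convex function for each possible set of large coordinates. These functions are handled by the round-or-cut technique of Carr et al. [4].

**Proposition 12** *With frequency at most $f$, $\sigma$-convex Quadratic Set Covering is approximable within $R=f+\sigma f(f-1)$.*

Note that $R=\sigma f^2-(\sigma-1)f\ge f^2$. For $J\subseteq\{1,\dots,m\}$, let $x_J$ be $x$ with its coordinates outside $J$ set to 0. Consider the convex function
$$F_J(x)=f^2P_\sigma(x_J)-(\sigma-1)f\,L(x_J).$$
For every $J$,
$$F_J(s^*)=f^2Q(s^*_J)+R\,L(s^*_J)\le R\cdot opt.\tag{3}$$
If $x$ is a fractional cover, then $J(x)=\{i:x_i\ge1/f\}$ is a cover. Since $\sigma y^2-(\sigma-1)y\ge1$ for $y\ge1$, we have, for $J=J(x)$,
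$$F_J(x)=Q(fx_J)+\sum_{i\in J}w_i\big(\sigma(fx_i)^2-(\sigma-1)fx_i\big)\ \ge\ val(J).\tag{4}$$

Scale the weights to integers, and let $q$ be the denominator of $\sigma$. Call a cover *bad* if its value exceeds $R\cdot opt$. The value of a bad cover is at least $R\cdot opt+1/q$. Put
$$\eta=\frac1{6qf^2P_\sigma(\mathbf 1)},\qquad K=s^*+[0,\eta]^m\subseteq[0,2]^m.$$
All points of $K$ are fractional covers. Between $s^*$ and a point of $K$, each monomial of degree two grows by at most $3\eta$, and the linear term of $F_J$ does not grow. So (3) gives
$$F_J(y)\le R\cdot opt+\frac1{2q}\qquad\text{for all }y\in K\text{ and all }J.\tag{5}$$

We use the central-cut ellipsoid method [12, Theorem 3.2.1], which has the following guarantee. Suppose that each queried point $x$ is answered, in polynomial time, by a vector $g\ne0$ with $g\cdot y\le g\cdot x$ for all $y\in K$. Then, in time polynomial in the input size and $\log(1/\eta)$, the method finds an ellipsoid of volume at most $\eta^m/2$ that contains $K$.

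We run the method for this amount of time, and answer a query $x$ as follows, without knowing $K$.

- If $x$ is not a fractional cover, we use a violated constraint.
- Otherwise, we record the cover $J=J(x)$ and answer $g=\nabla F_J(x)$. We stop if $g=0$.

We output the best recorded cover.

Suppose that every recorded cover is bad. For each query of the second kind and each $y\in K$, convexity, (4) and (5) give
$$g\cdot(y-x)\le F_J(y)-F_J(x)<0.$$
So $g\neq 0$, and all our answers are valid for $K$. This is impossible, because $K$ has volume $\eta^m$. Hence a cover of value at most $R\cdot opt$ is recorded. ∎

Size and frequency can also be used together. Saket and Sviridenko [22] did so for linear costs, by sampling first and finishing greedily. Proposition 7 carries their idea over to quadratic costs.

**Proposition 13** *Suppose that the sets have size at most $k$ and the elements have frequency at most $f$. For any given rational $\theta$ with $f(1-k^{-1/f})\le\theta\le f$, $\sigma$-convex Quadratic Set Covering is approximable within $\theta+1+\sigma\,((\theta+1)^2+1)$.*

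Compute $x$ with $\beta=\theta+1$ and $\alpha=\theta^2+2\theta+2$. Apply the local mode, starting from $p_i=\min(1,\theta x_i)$.

For any element $c$, the product $\prod_{l:\,c\in S_l}(1-p_l)$ is at most $(1-\theta/f)^f\le1/k$. This is clear if one of these $p_l$ equals 1. Otherwise they sum to at least $\theta$, and we apply the arithmetic-geometric mean inequality, after padding the product to $f$ factors with ones.

Hence $u_i\le1$, $a_i\le1$ and $b_i\le2$. It follows that $\varphi_i\le\beta x_i$ and $\varphi_{ij}\le\alpha x_ix_j$, and we conclude by propositions 6 and 7. ∎

For example, when $f=\lceil\ln k\rceil$, this gives $((1-1/e)^2+o(1))\,\sigma f^2$. That is about $0.4$ times the ratio of propositions 8 and 12 and, in the convex case, $0.4$ times the ratio $f^2$ of [10].

## 5 Discussion

The second question of [10] concerns the weights $w_i=1$ and $w_{ij}\in\{0,1\}$, with no convexity assumption. The exponent in the $O(n)$-approximation given there cannot be improved.

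**Proposition 14** *Let $0<\varepsilon<1$. Unless $P=NP$, Quadratic Set Covering with $w_i=1$ and $w_{ij}\in\{0,1\}$ is not approximable within $n^{1-\varepsilon}$, even if all sets have size 1.*

Given a graph $(V,E)$ and an integer $1\le t\le|V|$, take the elements $1,\dots,t$ and a set $S_{j,v}=\{j\}$ for each $j\le t$ and $v\in V$. The pair $S_{j,v},S_{j',v'}$ has weight 1 if $j\ne j'$ and $v,v'$ are equal or adjacent. All other pairs have weight 0. We run the supposed algorithm for every $t$.

When $t$ is the independence number of the graph, $opt=t$, so we get a cover of value at most $t^{2-\varepsilon}$. Keep one set per element. The pairs of weight 1 form a graph on these $t$ sets, with $e$ edges, where $t+e\le t^{2-\varepsilon}$. The minimum degree greedy algorithm finds in it an independent set of size at least $t^2/(t+2e)\ge t^\varepsilon/2$ (Turán's bound). The corresponding vertices of $V$ are distinct and pairwise nonadjacent.

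We have thus approximated Maximum Independent Set within $2|V|^{1-\varepsilon}$. But Zuckerman [26] proved that the ratio $|V|^{1-\varepsilon'}$ is NP-hard for every $\varepsilon'>0$. ∎

Our thresholds are exact for bounded frequency and for $k=1$. In terms of $n$, or of a large $k$, only the leading term is determined. The first open case is $k=2$, where the convex threshold lies between 2 and 5. More generally, it would be interesting to know whether proposition 4 has a converse: does a ratio $\rho$ for weighted Set Covering with sets of size at most $k$ always give a ratio $\sigma(\rho+O(1))^2$ for the quadratic problem?
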